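# When Is Coordination Harmless? Gross Substitutes and Selection-Free Inference in Large Potential Games of Network Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theorems for a single strategically formed network typically restrict how nodes coordinate on an equilibrium. We determine when this restriction can be removed. We study sparse potential games with independent pair-level shocks, such as logit or probit, and bounded, anonymous, component-additive externalities. Average degree obeys a law of large numbers under every selection mechanism if and only if links are gross substitutes. Every nonconstant externality with this property has unbounded range. For gross substitutes with finitely many externality values, we prove a central limit theorem for average degree outside a set of intercepts of vanishing measure. It requires no homophily, no weak interactions, and no restriction on selection. When the externality is a bonus for joining unconnected nodes, no intercept is excluded, even at the percolation threshold. For the logit version of that model, given bounded covariates of full rank and enough cycles, we construct an estimator of all parameters that takes the same value in every equilibrium and is $\sqrt n$-asymptotically normal.

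JEL Codes: C31, C57, D85
Keywords: network formation, multiple equilibria, gross substitutes, matroids, large-market asymptotics

## 1 Introduction

Suppose that one large network $G$ is observed, and that each pair of nodes $e$ satisfies

$$e\in G\quad\text{if and only if}\quad U_e+h_e(G)\ge 0. \tag{1}$$

Here $U_e$ is the direct surplus from the link, and $h_e(G)$ is an externality from the other links. The system usually has many solutions. Nodes that pick among them using a common signal can make distant parts of the network perfectly dependent.

Leung (2015) obtains a central limit theorem for (1) from three conditions: homophily, diversity of node positions, and *no coordination*, meaning that isolated societies select their equilibria independently. His externalities may depend on a node's entire component, but his conditions break the network into small pieces. Leung (2019) and Leung and Moon (2026) admit a giant component. In exchange, they require externalities to be local and weak, and they keep a form of the no-coordination assumption. Theory says little about selection, so it is important to know for which models this assumption is needed.

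We answer this question for sparse potential games with independent pair-level shocks and bounded externalities.

*First, we give an exact characterization.* If externalities are anonymous and additive across components, average degree obeys a law of large numbers under all selection mechanisms exactly when links are gross substitutes (Theorem 1). Such externalities are either constant or of unbounded range (Proposition 2). So every nontrivial local model in this class needs an assumption on selection for this law. The models that need none are found among Leung's component externalities, which the later limit theory set aside.

*Second, we prove a central limit theorem without his three conditions* (Theorem 2). For gross substitutes with finitely many externality values, average degree is asymptotically normal outside a vanishing set of intercepts. Interactions may have any fixed strength, and nodes need not lie in any space. For two-valued externalities, the theorem also covers the largest and smallest values of a weighted link count across all equilibria. For the connectivity externality, it holds at every intercept.

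*Third, we estimate the model* (Theorem 3). In a logit model with a connectivity externality, under two identifying conditions, all parameters can be estimated at rate $\sqrt n$ with a normal limit. The estimator does not depend on which equilibrium is played. The same is true of other two-valued gross substitutes, subject to a mild restriction and outside a vanishing set of intercepts.

Gross substitutes include the value of connecting groups and convex costs of sponsoring links. They exclude a taste for transitivity, and Theorem 1 shows that this exclusion cannot be avoided. Our results therefore do not contain the earlier theorems, which cover more statistics and more payoffs under their own assumptions.

**Related literature.** Besides the papers above, Menzel (2026) derives large-network limits under conditions on selection. De Paula, Richards-Shubik and Tamer (2018) and Sheng (2020) derive bounds for local externalities. Gao and Li (2026) obtain finite-sample confidence sets from one network under arbitrary selection and much more general externalities than ours. Their sets are conservative and rest on partial identification. In our smaller class we obtain point identification and asymptotically exact coverage.

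The use of an outcome shared by all equilibria goes back to the number of entrants in Bresnahan and Reiss (1990) and Berry (1992). Gross substitutability is due to Kelso and Crawford (1982). The exchange inequality behind the sufficiency half of Theorem 1 is due to Murota and Shioura (1999), and is related to the law of aggregate demand of Hatfield and Milgrom (2005). Proposition 2 adapts the gluing of circuits used in the theory of matroidal families (Simões-Pereira, 1972).

Our normal approximation starts from the Poisson bounds of Peccati et al. (2010) and Last, Peccati and Schulte (2016). Chatterjee (2019) uses monotonicity in a related way for the random field Ising model. Lemma A.4 rests on the argument of Aizenman, Kesten and Newman (1987), in the ghost-field form of Hutchcroft (2020). Central limit theorems for cluster counts and minimal spanning trees are known on lattices and other structured graphs (Kesten and Lee, 1996; Penrose, 2001; Chatterjee and Sen, 2017; de Araújo, Machado and Coletti, 2026). We need a version for arbitrary sparse link probabilities, and one for general matroids. Both appear to be new.

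Section 2 presents the model and the limit theorems. Section 3 develops inference, and Section 4 concludes. Proofs are in the appendices.

**Notation.** A network is a subset of $E_n$, the set of unordered pairs from $\{1,\dots,n\}$. We write $G+e$ and $G-e$ for adding and removing a pair, $G_e=\mathbf 1\{e\in G\}$, and $i\nleftrightarrow j$ if no path joins $i$ and $j$. Positive constants $c$ and $C$ do not depend on $n$.

## 2 Asymptotics for Network Statistics

### 2.1 Latent Index

Externalities derive from a potential $w$ with $w(\emptyset)=0$, and

$$h_e(G)=w(G+e)-w(G-e),\qquad U_e=\mu_e+\alpha+\zeta_e .$$

The indices $\mu_e\in[-\infty,\infty)$ are nonrandom and may vary with $n$. They collect the effects of positions and attributes, on which we condition. We call $\alpha$ the intercept. An *equilibrium* is a solution of (1), that is, a pairwise-stable network with transfers. One always exists: among the maximizers of $w(G)+\sum_{e\in G}U_e$, take one with the most links.

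**Assumption 1 (Externalities).**

(a) For some $\gamma>0$, $0\le h_e(G)\le\gamma$ for all $e$ and $G$.

(b) The same $w$ is used for all $n$. It is invariant to relabeling nodes, and $w(G\cup G')=w(G)+w(G')$ whenever $G$ and $G'$ have no node in common.

Any bounded externality can be put in the form (a) by changing the intercept. Part (b) implies that $h_e$ depends only on the components of the endpoints of $e$. It is used only in Theorem 1 and Proposition 2.

**Definition 1.** Links are *gross substitutes* if the following holds for all $n$ and all real price vectors $\pi\le\pi'$. For each maximizer $A$ of $w(A)-\sum_{e\in A}\pi_e$, some maximizer at prices $\pi'$ contains every $e\in A$ with $\pi_e=\pi'_e$.

The gross substitutes with $h_e\in\{0,\gamma\}$ are the *matroid externalities* $w=\gamma r$, where $r$ is the rank function of a matroid on $E_n$. We write $\mathrm{cl}(G)=\{e:r(G+e)=r(G)\}$ for the closure.

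**Example 1 (Connectivity).** Let $r(G)$ be $n$ minus the number of components. Then

$$h_{ij}(G)=\gamma\,\mathbf 1\{i\nleftrightarrow j\text{ in }G-ij\}.$$

A link earns a bonus if it joins two groups that are otherwise separate, for instance two risk-sharing pools. Connectivity is one of the endogenous factors proposed by Leung (2015).

**Example 2 (Sponsorship).** Each link is maintained by one of its endpoints. A node that maintains $d$ links receives $u(d)$, where $u$ is concave, $u(0)=0$, and the increments of $u$ take finitely many values in $[0,\gamma]$. Let $w(G)$ be the largest total payoff over all ways of assigning the links. Gross substitutability is preserved under such aggregation (Murota, 2016, Section 6), and each $h_e(G)$ is an increment of $u$. The choice $u(d)=\gamma\min\{d,k\}$ gives a matroid externality.

### 2.2 Sparsity

**Assumption 2 (Shocks).** The $\zeta_e$ are i.i.d. with distribution function $\Phi$ and a positive, continuously differentiable density. For $\rho=\Phi'/\Phi$, the derivative of $\log\rho$ is bounded above by a negative constant on each half-line $[t,\infty)$.

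Logistic and normal shocks satisfy this assumption. Define

$$G^-=\{e:U_e\ge0\},\qquad G^+=\{e:U_e\ge-\gamma\},\qquad \lambda_e=-\log \mathbf P(e\notin G^+).$$

Every equilibrium lies between $G^-$ and $G^+$.

**Assumption 3 (Sparsity).** For some $\Lambda<\infty$ and all $n$, $\max_i\sum_{j\ne i}\lambda_{ij}\le\Lambda$.

Thus expected degrees are bounded and no link is nearly certain. This covers spatial models with homophily. It also covers models without geometry, such as logistic shocks with $\mu_e=-\log n$. Since $\Lambda$ is arbitrary, the links that depend on equilibrium play can themselves form a giant component.

### 2.3 Selection Mechanism

A *selection mechanism* is any rule that picks an equilibrium. It may depend on all the shocks and on any public signal. We never restrict it.

For matroid externalities, the choices open to it can be described completely. Let

$$L(G)=|G|,\qquad Z(G)=|G|-r(G).$$

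In Example 1, $Z$ is the number of independent cycles. For weights $a\in[-1,1]^{E_n}$, let $S(a)$ be the maximum of $\sum_{e\in G}a_e$ over all equilibria. The minimum is $-S(-a)$.

**Proposition 1.** *Let $w=\gamma r$ be a matroid externality. The equilibria are the networks $G^-\cup B$, where $B$ is a minimal subset of $G^+\setminus G^-$ with $r(G^-\cup B)=r(G^+)$. Every equilibrium has $r(G)=r(G^+)$ and $Z(G)=Z(G^-)$. Moreover,*

$$S(a)=\sum_{e\in G^-}a_e-r(G^-)-r(G^+)+\int_{-1}^1 r\big(G^-\cup\{e\in G^+:a_e>t\}\big)\,dt. \tag{2}$$

In Example 1, selection chooses a spanning forest of $G^+$ after the components of $G^-$ are contracted. There can be exponentially many such forests, but Kruskal's algorithm computes $S(a)$.

### 2.4 Main Results

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) Links are gross substitutes.*

*(b) For every $n$ and every $U$, all equilibria have the same number of links.*

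*(c) For every sequence of indices satisfying Assumption 3 and every sequence of selection mechanisms, $(L-\mathbf EL)/n\to0$ in probability.*

*If (a) and Assumption 3 hold, then $\mathrm{Var}(L)\le\Lambda n/2$. If (a) fails, there is an integer $\ell$ with the following property. The convergence in (c) fails, under some selection mechanism, for every sequence of indices that satisfies Assumption 3 and has at least $cn$ disjoint groups of $\ell$ nodes within which $\mu_e+\alpha$ is uniformly bounded.*

The last statement shows that the failure occurs in ordinary spatial designs, such as nodes on a lattice.

**Proposition 2.** *Suppose that Assumption 1 holds, links are gross substitutes, and $h$ is not constant. Then for every $R$ there are a network $G$ and links $e,f\in G$, at path distance at least $R$, with $h_e(G-f)\ne h_e(G)$.*

Hence statement (c) fails for every nonconstant finite-range externality that satisfies Assumption 1. Examples are degree effects with bounded slopes and triangle counts among nodes of bounded degree, with either sign and however weak.

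We turn to the central limit theorem. For a statistic $F$, let $s^2=\mathrm{Var}(F)/n$. Let $d(F)$ be the Wasserstein distance between the law of $(F-\mathbf EF)/\sqrt n$ and $\mathcal N(0,s^2)$. Our bounds have the form

$$d(F)\le\min\Big\{2s,\;C\Big(\frac{\delta}{s}+\frac1{s^2\sqrt n}\Big)\Big\}. \tag{3}$$

The right side is $O(\delta^{1/2}+n^{-1/6})$ whatever the value of $s$. It is $O(\delta+n^{-1/2})$ if $s$ is bounded away from zero.

**Theorem 2.** *Let Assumptions 1(a) and 2 hold. Let $\mathcal A$ be a compact interval, and suppose that Assumption 3 holds at the intercept $\max\mathcal A+1$. The following statements hold under every selection mechanism.*

*(a) Suppose that links are gross substitutes and that $h$ takes values in a fixed finite set. Then $F=L$ satisfies (3) at each $\alpha\in\mathcal A$, with $\delta=\delta_n(\alpha)$ such that*

$$\int_{\mathcal A}\delta_n(\alpha)^2\,d\alpha\le Cn^{-1/3}.$$

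*(b) For a matroid externality, the same is true of any fixed linear combination of $r(G)$, $Z(G)$ and finitely many statistics $S(a)$.*

*(c) For the connectivity externality, (b) holds with $\delta_n(\alpha)\le Cn^{-1/10}$ at every $\alpha\in\mathcal A$.*

*The constants depend only on $\Lambda$, $\gamma$, $\Phi$, $\mathcal A$, the set of values of $h$, and the coefficients of the combination.*

In (a) and (b), Markov's inequality gives $\delta_n(\alpha)\le n^{-1/12}$ outside a set of intercepts of measure $O(n^{-1/6})$. This set may depend on $n$. Part (c) is uniform over subcritical, critical and supercritical networks.

The proof cannot use mixing, since there is no notion of distance. Instead, we write each statistic as a combination of functions with diminishing returns in the shocks. Such a function is nearly normal when the sum of its marginal returns concentrates. That sum is monotone in the intercept, so it can fail to concentrate only where its mean falls steeply. For connectivity, we show that the mean never falls steeply.

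**Remark 1.** At the generality of (a) and (b), some intercepts must be excluded. Take logistic shocks, $\mu_e=-\log n$, and $r(G)=\min\{|G|,k_n\}$. Let $k_n$ be the integer part of $\mathbf E|G^+|$ at one given intercept. At that intercept, $L=\min\{|G^+|,k_n\}$ with probability tending to one, so the limit is not normal.

## 3 Inference

### 3.1 Moment Conditions

Consider a matroid externality. Every equilibrium satisfies $\sum_{e\in G}a_e\le S(a)$, and some selection mechanism attains equality. Suppose that $\delta_n\to0$ and that $\mathrm{Var}\,S(a)$ has order $n$. Theorem 2 then gives a normal critical value for this inequality whose limiting rejection probability, in the worst case over selection, equals the nominal level.

The model also implies moment *equalities*. We use the following specification, in which $\iota$ is the first unit vector.

**Assumption 4 (Specification).**

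(a) $w=\gamma r$ is a matroid externality, and no circuit of the matroid has a node of degree one.

(b) $U_e=o_e+X_e'\beta+\zeta_e$, where $\zeta_e$ is standard logistic and $o_e\in[-\infty,\infty)$ is a known offset. The covariates are observed, $\|X_e\|\le\bar x$, and $X_e'\iota=1$.

(c) The parameter $\theta=(\beta,\gamma)$ lies in a compact set $\Theta$ on which $\gamma>0$, and Assumption 3 holds uniformly on $\Theta$.

(d) Let $p_e^\pm=\mathbf P(e\in G^\pm)$. Uniformly on $\Theta$ and for large $n$, the smallest eigenvalue of $\sum_e p_e^+X_eX_e'$ is at least $cn$, and $\mathbf EZ\ge cn$.

Part (a) says that a link to an otherwise isolated node always earns the bonus. It holds in Example 1 and in the matroid case of Example 2. The covariates may include indicators of distance bands. In Example 1, the condition $\mathbf EZ\ge cn$ holds if the mean degree of $G^-$ exceeds $2+c$. It also holds if there are order $n$ disjoint triples within which $o_e$ is bounded.

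Let $I_e(G)$ indicate that neither endpoint of $e$ has a link to a third node. We show in Appendix B that every equilibrium satisfies

$$I_e(G)=I_e(G^+),\qquad I_e(G)\,G_e=I_e(G^+)\,G_e^+ . \tag{4}$$

Write $\beta^+=\beta+\gamma\iota$, so that $p_e^+=\Phi(o_e+X_e'\beta^+)$. Since $I_e(G^+)$ is independent of $G_e^+$, equation (4) and Proposition 1 give

$$\mathbf E\big[I_e(G)(G_e-p_e^+)\big]=0,\qquad \mathbf EZ(G)=M_n(\beta):=\mathbf E_\beta Z(G^-).$$

Neither equation involves the selection mechanism.

### 3.2 Inference Procedure

The estimator has two steps.

1. Obtain $\hat\beta^+$ from an ordinary logit of $G_e$ on $X_e$, with offset $o_e$, using only the pairs with $I_e(G)=1$.
2. Solve $M_n(\hat\beta^+-\hat\gamma\iota)=Z(G)$ for $\hat\gamma$, and put $\hat\beta=\hat\beta^+-\hat\gamma\iota$.

If either step has no unique solution, set $\hat\theta=(\hat\beta,\hat\gamma)$ to a fixed value. The function $M_n$ is an expectation over independent links, so no equilibrium has to be computed.

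To state the result, let $\epsilon_n=n^{-1/3}$, and let $G^-[u]=\{e:U_e+u\ge0\}$. Define

$$\Delta_n(\theta)=\frac1n\sum_e p_e^-\,\mathbf P\big(e\in\mathrm{cl}(G^-[\epsilon_n])\setminus\mathrm{cl}(G^-[-\epsilon_n])\big).$$

This is the mass of pairs made redundant by a small rise in the intercept.

**Theorem 3.** *Under Assumption 4, $\hat\theta$ takes the same value in every equilibrium. There are matrices $\Sigma_n(\theta)$, defined by (B.2), whose eigenvalues lie in $[c,C]$ for large $n$. Along any sequence $\theta_n\in\Theta$ with $\Delta_n(\theta_n)\to0$,*

$$\sqrt n\,\Sigma_n(\theta_n)^{-1/2}(\hat\theta-\theta_n)\xrightarrow{d}\mathcal N(0,I).$$

*For the connectivity externality, $\sup_\Theta\Delta_n\le Cn^{-1/9}$. For any matroid, the integral of $\Delta_n$ over the intercepts in $\Theta$, with the other parameters held fixed, is at most $Cn^{-1/3}$.*

The matrix $\Sigma_n(\theta)$ can be simulated from independent links. Consider the set of $\theta\in\Theta$ for which $n(\hat\theta-\theta)'\Sigma_n(\theta)^{-1}(\hat\theta-\theta)$ is below a chi-square quantile. Its diameter is $O(n^{-1/2})$. In the connectivity model, its coverage converges to the nominal level uniformly over $\Theta$ and over all selection mechanisms.

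We make no claim of efficiency. The first step uses only pairs without other links, which are a positive but possibly small fraction of the data.

## 4 Conclusion

Within sparse, anonymous, component-additive potential games with bounded externalities, the law of large numbers for average degree survives arbitrary coordination exactly when links are gross substitutes. Apart from constants, these externalities are all nonlocal. The finite-valued ones admit a central limit theorem at most intercepts without conditions on geometry or interaction strength. In the logit connectivity model, one network supports $\sqrt n$ inference on all parameters. We leave open the corresponding characterization for games without a potential, and estimation with unobserved node effects.

## A Appendix: Additional Results

### A.1 A Poisson Representation

Let $\mathbb X=E_n\times[-\gamma,\infty)$. Let $\eta$ be a Poisson process on $\mathbb X$ whose intensity $\lambda=\lambda_\alpha$ has density $\rho(t-\mu_e-\alpha)$ at $(e,t)$. The density is zero if $\mu_e=-\infty$.

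Take $U_e$ to be the largest $t$ with $(e,t)\in\eta$, and $-\infty$ if there is none. Because $\int_t^\infty\rho=-\log\Phi(t)$, this has the correct law on $[-\gamma,\infty)$. Values below $-\gamma$ do not affect the equilibria. The mass over the pair $e$ is $\lambda_e$, and the total mass is $m=\lambda(\mathbb X)\le\Lambda n/2$.

Write $D_xF=F(\eta+\delta_x)-F(\eta)$. Let $P_tF$ be the conditional expectation of $F$ after each point of $\eta$ is kept with probability $t$ and an independent Poisson process of intensity $(1-t)\lambda$ is added.

We use the following facts for bounded $F$ (Last and Penrose, 2017, Chapters 4 and 18–21). The $P_t$ are self-adjoint Markov operators with $P_tP_u=P_{tu}$ and $D_xP_tF=tP_tD_xF$. The Mecke formula states that

$$\mathbf E\sum_{x\in\eta}\varphi(x,\eta-\delta_x)=\int\mathbf E\varphi(x,\eta)\,\lambda(dx).$$

With $\Gamma(F)=\int\!\int_0^1D_xF\cdot P_tD_xF\,dt\,\lambda(dx)$,

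$$\mathrm{Var}(F)=\mathbf E\,\Gamma(F)\le\int\mathbf E(D_xF)^2\,\lambda(dx). \tag{A.1}$$

If $F$ has mean zero and variance one, its Wasserstein distance from $\mathcal N(0,1)$ is at most

$$\mathbf E|1-\Gamma(F)|+\mathbf E\int\!\!\int_0^1(D_xF)^2\,|P_tD_xF|\,dt\,\lambda(dx). \tag{A.2}$$

### A.2 Normal Approximation

For a family of functionals $K=(K_y)_{y\in\mathbb X}$, define the seminorm

$$\|K\|^2=\int\!\!\int_0^1\mathbf E\big(P_{\sqrt t}K_y\big)^2\,dt\,\lambda(dy).$$

The facts above give three properties:

- $\mathrm{Var}(F)=\|DF\|^2$;
- $\|P_tK\|\le\|K\|$;
- $\|K\|\le\|K'\|$ whenever $|K_y|\le K'_y$ for all $y$.

Put

$$H_y(F)=\int|D_yD_xF|\,\lambda(dx),\qquad Q(F)=\|H(F)\|.$$

Then $Q$ is a seminorm, and $Q(F)\le\sqrt m\,\sup H(F)$.

**Lemma A.1.** *If $|D_xF|\le b$, then (3) holds with $\delta=Q(F)/n$ and a constant depending only on $b$ and $\Lambda$.*

*Proof.* For functionals $A,A'$ bounded by $b$, we have $|D_y(AA')|\le b|D_yA|+b|D_yA'|$. Also, $|D_yP_tD_xF|\le P_t|D_yD_xF|$. Therefore

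$$|D_y\Gamma(F)|\le bH_y+b\int_0^1P_tH_y\,dt.$$

The standard deviation of $\Gamma(F)$ is thus at most $2bQ(F)$. Let $\sigma^2=\mathrm{Var}(F)$. By (A.2), the distance of $(F-\mathbf EF)/\sigma$ from $\mathcal N(0,1)$ is at most $2bQ(F)/\sigma^2+b^3m/\sigma^3$. Multiply by $s=\sigma/\sqrt n$. The bound $2s$ is trivial. ∎

Call $f$ *diminishing* if $0\le D_xf\le b$ and $D_yD_xf\le0$ for all $x,y$. Put

$$W=\int D_xf\,\lambda(dx).$$

For such $f$ we have $H_y(f)=-D_yW$, and hence

$$Q(f)^2=\mathrm{Var}(W). \tag{A.3}$$

**Lemma A.2.** *Let $f$ be diminishing, and let $\xi$ be an independent Poisson process of intensity $\varepsilon\lambda$. Then*

$$\mathrm{Var}(W)\le 2b^2m/\varepsilon^2+2bm\,\mathbf E[W(\eta)-W(\eta+\xi)].$$

*Proof.* Adding the points of $\xi$ one at a time gives

$$\sum_{x\in\xi}D_xf(\eta+\xi-\delta_x)\le f(\eta+\xi)-f(\eta)\le\sum_{x\in\xi}D_xf(\eta).$$

Let $Y=\varepsilon^{-1}\mathbf E[f(\eta+\xi)-f(\eta)\mid\eta]$. The right inequality gives $0\le Y\le W\le bm$. The left inequality and the Mecke formula give $\mathbf EY\ge\mathbf EW(\eta+\xi)$. Hence

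$$\mathbf E(W-Y)^2\le bm\,\mathbf E[W(\eta)-W(\eta+\xi)].$$

Since $|D_xY|\le b/\varepsilon$, (A.1) gives $\mathrm{Var}(Y)\le b^2m/\varepsilon^2$. Finally, $\mathrm{Var}(W)\le2\mathrm{Var}(Y)+2\mathbf E(W-Y)^2$. ∎

**Lemma A.3.** *In the setting of Theorem 2, let $f$ be diminishing and not depend on $\alpha$. Then $\int_{\mathcal A}Q(f)^2\,d\alpha\le Cn^{5/3}$.*

*Proof.* Let $\bar\alpha=\max\mathcal A+1$. Assumption 3 implies $t-\mu_e-\alpha\ge\Phi^{-1}(e^{-\Lambda})$ for all $t\ge-\gamma$ and $\alpha\le\bar\alpha$. By Assumption 2, with $\epsilon_n=n^{-1/3}$,

$$\lambda_{\alpha+\epsilon_n}\ge(1+c\epsilon_n)\lambda_\alpha\qquad(\alpha\in\mathcal A). \tag{A.4}$$

Let $\eta_\alpha$ have intensity $\lambda_\alpha$, and put $\psi(\alpha)=\int\mathbf ED_xf(\eta_\alpha)\,\lambda_{\bar\alpha}(dx)$. This function is nonincreasing and takes values in $[0,b\Lambda n]$.

Apply Lemma A.2 with $\varepsilon=c\epsilon_n$. By (A.4) we can couple $\eta_\alpha+\xi\le\eta_{\alpha+\epsilon_n}$. Since also $\lambda_\alpha\le\lambda_{\bar\alpha}$,

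$$Q(f)^2\le Cn^{5/3}+Cn\,[\psi(\alpha)-\psi(\alpha+\epsilon_n)].$$

The integral of the bracket over $\mathcal A$ is at most $\epsilon_nb\Lambda n$. ∎

### A.3 Connectivity

**Lemma A.4.** *Let $\eta$ place independent Poisson counts with means $\nu_e$ on the pairs, where $\max_i\sum_j\nu_{ij}\le\Lambda$. Link the pairs with positive counts, and let $W=\sum_{i<j}\nu_{ij}\mathbf 1\{i\nleftrightarrow j\}$. Then $\mathrm{Var}(W)\le Cn^{9/5}$. If $\xi$ is an independent Poisson process on the pairs with total mass at most $\varepsilon n$, where $0<\varepsilon\le1$, then*

$$\mathbf E[W(\eta)-W(\eta+\xi)]\le Cn\varepsilon^{1/3}.$$

*Proof.* Fix $K\ge1$. Let $g(t)=1-e^{-t/K}$, and let $T_i$ be the size of the component of $i$. Write $W=W_0+W_1$, where

$$W_1=\sum_{i<j}\nu_{ij}\mathbf 1\{i\nleftrightarrow j\}\,g(T_i)g(T_j).$$

*Step 1: $\mathbf EW_1\le12n\sqrt{\Lambda/K}$.* Let $R=\sum_i g(T_i)/T_i$, which is the sum of $g$ over the component sizes. Since $g(t+u)=g(t)+g(u)-g(t)g(u)$, adding the pair $ij$ changes $R$ by $-\mathbf 1\{i\nleftrightarrow j\}g(T_i)g(T_j)$. The Mecke formula therefore gives

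$$\mathbf EW_1=-\sum_i\mathbf E\Big[\frac{g(T_i)}{T_i}\sum_e(\eta_e-\nu_e)\Big].$$

Explore the component of $i$ one node at a time. At each step, reveal the counts of all unrevealed pairs at the current node. The exploration stops after $T_i$ steps.

Let $Y_t$ be the sum of $\eta_e-\nu_e$ over the pairs revealed by step $t\wedge T_i$. This is a martingale whose increments have conditional variance at most $\Lambda$. The unrevealed terms have conditional mean zero. So the $i$th expectation above equals $\mathbf E[g(T_i)Y_{T_i}/T_i]$.

Doob's inequality gives $\mathbf E\max_{t\le u}|Y_t|\le2\sqrt{\Lambda u}$, and $g(t)/t\le\min\{1/K,1/t\}$. Split according to whether $T_i\le K$ or $2^jK<T_i\le2^{j+1}K$. The expectation is at most, in absolute value,

$$\frac{2\sqrt{\Lambda K}}K+\sum_{j\ge0}\frac{2\sqrt{\Lambda2^{j+1}K}}{2^jK}\le12\sqrt{\Lambda/K}.$$

*Step 2: adding a link changes $W_0$ by at most $2\Lambda K$.* Nothing changes unless the link merges two components, say of sizes $t$ and $u$.

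The pairs between these components have total weight at most $\Lambda\min\{t,u\}$. Each had coefficient $1-g(t)g(u)\le e^{-t/K}+e^{-u/K}$ in $W_0$, and now has coefficient zero.

The pairs from the first component to any third component have total weight at most $\Lambda t$. Their coefficients change by at most $g(t+u)-g(t)\le e^{-t/K}$. The second component is treated in the same way.

The total change is at most $2\Lambda(te^{-t/K}+ue^{-u/K})\le2\Lambda K$.

*Step 3.* We have $0\le W_1\le\Lambda n$. By (A.1) and the first two steps,

$$\mathrm{Var}(W)\le2\mathrm{Var}(W_0)+2\mathbf EW_1^2\le C(nK^2+n^2K^{-1/2}).$$

Take $K=n^{2/5}$. For the second claim,

$$W(\eta)-W(\eta+\xi)\le W_1(\eta)+2\Lambda K|\xi|,$$

where $|\xi|$ is the number of points of $\xi$. Take expectations and set $K=\varepsilon^{-2/3}$. ∎

## B Appendix: Proofs of Main Results

We use three known facts about gross substitutes.

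**(GS1)** If links are gross substitutes and $|A|<|B|$, then $h_e(B)\le h_e(A)$ for some $e\in B\setminus A$. See Murota and Shioura (1999), or Murota (2016, equation (3.9) and Theorem 3.7).

**(GS2)** Links are gross substitutes if and only if $w$ is submodular and, for all $A$ and all distinct $e,f,g\notin A$,

$$w(A+e+f)+w(A+g)\le\max\{w(A+e+g)+w(A+f),\;w(A+f+g)+w(A+e)\}.$$

See Reijnierse, van Gellekom and Potters (2002), or Murota (2016, Theorems 3.3 and 3.7).

**(GS3)** If links are gross substitutes, then $V(v)=\max_A\{w(A)+\sum_{e\in A}v_e\}$ is submodular in $v\in\mathbb R^{E_n}$. See Ausubel and Milgrom (2002), or Murota and Shioura (2017, Theorem 1).

**Proof of Proposition 1.** Pairs in $G^-$ always link, and pairs outside $G^+$ never do. A pair $e\in G^+\setminus G^-$ links if and only if $r(G+e)>r(G-e)$.

For absent pairs, this condition says that $r(G)=r(G^+)$. For present pairs, it says that $B=G\setminus G^-$ is minimal. So the admissible sets $B$ are the bases of $G^+\setminus G^-$ in the matroid contracted by $G^-$. Each has $r(G^+)-r(G^-)$ elements, which gives $Z(G)=Z(G^-)$.

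Next,

$$\sum_{e\in B}a_e=\int_{-1}^1|\{e\in B:a_e>t\}|\,dt-|B|.$$

The integrand is at most $r(G^-\cup\{e\in G^+:a_e>t\})-r(G^-)$. The greedy basis attains this bound for all $t$ at once, which proves (2). ∎

**Proof of Theorem 1.**

*(a) implies (b).* Suppose that $G$ and $G'$ are equilibria with $|G'|<|G|$. By (GS1), some $e\in G\setminus G'$ has $h_e(G)\le h_e(G')$. This contradicts $U_e+h_e(G)\ge0>U_e+h_e(G')$.

*(a) implies (c) and the variance bound.* Raise a single $U_e$. Let $G$ be an equilibrium before the change and $G'$ an equilibrium after it. We claim that $0\le|G'|-|G|\le1$.

If $e\in G$, then $G$ remains an equilibrium. If $e\notin G'$, then $G'$ was already one. In both cases (b) gives $|G|=|G'|$. So assume that $e\in G'\setminus G$.

If $|G'|<|G|$, then (GS1) gives a pair in $G\setminus G'$. Its surplus did not change, so we reach the same contradiction as before.

If $|G'|>|G+e|$, then (GS1) gives $f\in G'\setminus(G+e)$ with $h_f(G')\le h_f(G+e)$. By submodularity, $h_f(G')\le h_f(G)$, which is again a contradiction.

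Thus $L$ is a function of $\eta$ with $D_xL\in\{0,1\}$. By (A.1), $\mathrm{Var}(L)\le m\le\Lambda n/2$.

*If (a) fails, so does (b).* We find networks $G,G'$ of different sizes such that

$$h_e(G)>h_e(G')\ \text{ on }G\setminus G',\qquad h_e(G')>h_e(G)\ \text{ on }G'\setminus G. \tag{B.1}$$

If $w$ is not submodular, then $w(A+e+f)+w(A)>w(A+e)+w(A+f)$ for some $A,e,f$. Take $G=A+e+f$ and $G'=A$.

Otherwise, the inequality in (GS2) fails for some $A,e,f,g$. Take $G=A+e+f$ and $G'=A+g$. The failure says exactly that $h_e(G)>h_e(G')$ and $h_f(G)>h_f(G')$. By submodularity,

$$h_e(A+g)<h_e(G)\le h_e(A).$$

Second differences are symmetric, so $h_g(A+e)<h_g(A)$. Therefore $h_g(G)\le h_g(A+e)<h_g(G')$, and (B.1) holds.

Let $\ell$ be the number of nodes involved. For pairs in exactly one of the two networks, choose $-U_e$ strictly between $h_e(G)$ and $h_e(G')$. Choose $U_e>0$ on $A$, and $U_e<-\gamma$ on the other pairs. These choices form a nonempty open set $\mathcal U$ on which both $G$ and $G'$ are equilibria.

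*If (a) fails, so does (c).* Consider a design with $cn$ groups as in the theorem. One exists: take $\mu_e+\alpha=0$ within groups and $\mu_e=-\infty$ elsewhere.

Call a group *active* if its internal surpluses lie in $\mathcal U$ and $G^+$ has no link leaving it. The first event has probability bounded away from zero. The second is independent of the first and has probability at least $e^{-\ell\Lambda}$.

By Assumption 1(b), the set of equilibria is a product over the active groups and the remaining nodes. Hence the largest and smallest equilibrium link counts differ by at least the number of active groups, whose mean is at least $c'n$.

Select the largest or the smallest count by a fair public coin. Then $\mathbf E|L-\mathbf EL|\ge c'n/2$. Since $L\le|G^+|$, the variables $L/n$ are bounded in mean square. So $(L-\mathbf EL)/n$ cannot converge to zero in probability. ∎

**Proof of Proposition 2.** Let $h_0$ be the value of $w$ at a single link. By submodularity, $w(A)\le h_0|A|$. Call $A$ *free* if equality holds.

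Subsets of free sets are free. If $A$ and $B$ are free and $|A|<|B|$, then (GS1) gives $e\in B\setminus A$ such that $A+e$ is free. So the free sets are the independent sets of a matroid on each $E_n$, and this family is invariant to relabeling.

Since $h$ is not constant, there is a circuit $O$, that is, a minimal set that is not free. It has at least two links, and additivity makes it connected. So it contains a path of length two.

Take a path $v_0,\dots,v_k$ with links $e_i=v_{i-1}v_i$. For each $0<i<k$, attach a copy of $O$ that contains $e_i$ and $e_{i+1}$ and otherwise uses new nodes. Give the index $i$ to $v_i$ and to these new nodes. Every link of the union joins nodes whose indices differ by at most two. So $e_1$ and $e_k$ are at distance at least $(k-2)/2$ in the union.

In a matroid, being equal or lying on a common circuit is an equivalence relation (Oxley, 2011, Section 4.1). Hence the union contains a circuit $G$ through $e_1$ and $e_k$. All proper subsets of $G$ are free and $G$ is not. Therefore $h_{e_1}(G)<h_0=h_{e_1}(G-e_k)$. Take $k$ large. ∎

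**Proof of Theorem 2.**

*(a)* Let $t_1<\dots<t_J$ be the negatives of the possible values of $h$. They lie in $[-\gamma,0]$. Let $\kappa\le1$ be a positive lower bound on their gaps. The set of equilibria depends on $U$ only through the indicators $\mathbf 1\{U_e\ge t_j\}$.

Define a nondecreasing rounding map $q$. If $u\ge t_1$, put $q(u)=t_j+\kappa/3$, where $t_j$ is the largest threshold not exceeding $u$. If $u<t_1$, put $q(u)=t_1-2\kappa/3$. For $z\in[0,\kappa/3]$, let

$$f_z=V\big((q(U_e)+z)_{e\in E_n}\big).$$

The surpluses $q(U_e)+z$ have the same indicators as $U$, and none equals a threshold. So every maximizer in the definition of $f_z$ is an equilibrium for $U$. By the implication from (a) to (b) in Theorem 1, whose proof does not use Assumption 1(b), each such maximizer has $L$ links.

Thus $z\mapsto f_z$ is a maximum of finitely many affine functions, and all active ones have slope $L$. It follows that

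$$L=\frac3\kappa\,(f_{\kappa/3}-f_0).$$

We check that $f_z$ is diminishing. As a function of its coordinate $v_e$, $V$ equals a constant plus $\max\{v_e,\tau_e\}$. The threshold $\tau_e$ depends only on the other coordinates, and it lies in $[-\gamma,0]$ by Assumption 1(a).

The difference between the values of $V$ at $v_e=1$ and at $v_e=-\gamma-1$ is $1-\tau_e$. By (GS3), $\tau_e$ is therefore nondecreasing in the other coordinates. Now

$$D_{(e,t)}f_z=\big(q(t)+z-\max\{q(U_e)+z,\;\tau_e\}\big)^+ .$$

This lies in $[0,\gamma+1]$ and is nonincreasing in $\eta$.

Since $Q$ is a seminorm, Lemma A.3 gives $\int_{\mathcal A}Q(L)^2\,d\alpha\le Cn^{5/3}$. Apply Lemma A.1.

*(b)* By Proposition 1, each statistic is a linear combination of functionals of two kinds, with bounded total absolute weight.

The first kind is $\sum_{e\in G^-}a_e$. Its second differences vanish unless both points lie over the same pair. So $H\le\Lambda$ and $Q\le C\sqrt n$.

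The second kind is the rank of the set of pairs that carry a point of $\eta$ in a fixed region $\mathbb Y\subseteq\mathbb X$. This is diminishing with $b=1$. Apply Lemmas A.3 and A.1.

*(c)* For a functional of the second kind, $W$ is the variable in Lemma A.4, with $\nu_e$ equal to the mass of $\mathbb Y$ over $e$. By (A.3), $Q\le Cn^{9/10}$. Apply Lemma A.1. ∎

**Proof of Theorem 3.**

*Step 1: invariance.* Since $G\subseteq G^+$, $I_e(G^+)=1$ implies $I_e(G)=1$. Conversely, let $I_{ij}(G)=1$, and suppose that $ik\in G^+\setminus G$ for a third node $k$.

Then $ik$ lies on a circuit contained in $G+ik$. Node $j$ has degree at most one in $G+ik$, so by Assumption 4(a) the circuit omits $ij$. But then $i$ has degree one in the circuit, a contradiction. This proves the first identity in (4).

If $I_e(G)=1$, then $e$ lies on no circuit of $G+e$. So $h_e(G)=\gamma$ and $G_e=G_e^+$, which proves the second identity. By (4) and Proposition 1, $\hat\theta$ is a function of $G^+$ and $G^-$.

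*Step 2: the logit.* Write $I_e=I_e(G^+)$, and put

$$\Psi=\sum_eX_eI_e(G_e^+-p_e^+),\qquad J=\sum_eX_eX_e'\,p_e^+(1-p_e^+)\,\mathbf EI_e .$$

We have $\mathbf EI_e\ge e^{-2\Lambda}$ and $1-p_e^+\ge e^{-\Lambda}$. So the eigenvalues of $J$ lie in $[cn,Cn]$.

Write $\Psi=\Psi_1-\Psi_2$. Here $\Psi_1$ sums $X_e$ over the two-node components of $G^+$, and $\Psi_2=\sum_eX_ep_e^+I_e$. Adding a link changes each of them by a bounded amount.

Now consider a second difference in the pairs $f$ and $f'$. The $e$th term of either sum contributes only if both $f$ and $f'$ meet $e$. For $\Psi_2$, summing first over $f$ and then over $e$ gives $H_{f'}\le C\Lambda^2$.

For $\Psi_1$, a contribution also requires that $e\in\{f,f'\}$ or that $e$ is already a two-node component. Given $f'$ and $G^+$, the pair $f$ must then meet a set of at most four nodes. So $H_{f'}\le C\Lambda$.

Thus each coordinate of $\Psi$ has bounded first differences, variance $O(n)$, and $Q=O(\sqrt n)$.

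The negative Hessian of the log-likelihood at $\beta^+$ has mean $J$ and bounded first differences. By (A.1), it equals $J+O_p(\sqrt n)$. Moving the parameter a distance $u$ multiplies each of its weights by a factor between $e^{-\bar xu}$ and $e^{\bar xu}$. The log-likelihood is concave and $\mathbf E\Psi=0$, so

$$\hat\beta^+-\beta^+=J^{-1}\Psi+o_p(n^{-1/2}).$$

*Step 3: the strength of the externality.* Adding $e$ to a network raises $Z$ by one exactly when $e$ is in its closure. Hence

$$g:=\nabla M_n(\beta)=\sum_eX_e\,p_e^-(1-p_e^-)\,\mathbf P\big(e\in\mathrm{cl}(G^--e)\big)=\sum_eX_e\,p_e^-\big[\mathbf P(e\in\mathrm{cl}(G^-))-p_e^-\big].$$

At least $Z(G^-)$ links of $G^-$ lie on circuits of $G^-$. So the first coordinate satisfies $g_1\ge e^{-\Lambda}\mathbf EZ\ge cn$. Also, $\|g\|\le Cn$.

If $\|\beta'-\beta\|\le\epsilon_n/\bar x$, the network $G^-$ at $\beta'$ lies between $G^-[-\epsilon_n]$ and $G^-[\epsilon_n]$. The last expression for $g$ then gives

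$$\|\nabla M_n(\beta')-g\|\le Cn(\Delta_n+\epsilon_n)=o(n).$$

The function $M_n$ is nondecreasing in the intercept, and $\mathrm{Var}(Z)\le m$ by (A.1). With probability tending to one, the equation for $\hat\gamma$ therefore has a unique root, within $O_p(n^{-1/2})$ of $\gamma$. The mean value theorem gives $\hat\theta-\theta=\Xi+o_p(n^{-1/2})$, where

$$\Xi_\gamma=\frac{g'J^{-1}\Psi-(Z-\mathbf EZ)}{g_1},\qquad \Xi_\beta=J^{-1}\Psi-\Xi_\gamma\,\iota,\qquad \Sigma_n(\theta)=n\,\mathrm{Var}(\Xi). \tag{B.2}$$

The linear map from $(\Psi,Z-\mathbf EZ)$ to $n\Xi$ is bounded and has a bounded inverse.

*Step 4: nondegeneracy.* For a vector $u$, let $T=\sum_eu'X_e(G_e^+-p_e^+)$. Then $\mathrm{Cov}(u'\Psi,T)=u'Ju$ and $\mathrm{Var}(T)\le Cn\|u\|^2$. By the Cauchy–Schwarz inequality, $\mathrm{Var}(u'\Psi)\ge cn\|u\|^2$.

Given $G^+$, each of its links belongs to $G^-$ independently with probability $\omega_e=p_e^-/p_e^+$. For logistic shocks,

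$$1-\omega_e=(1-e^{-\gamma})(1-p_e^-)\ge c.$$

Let $T'=\sum_e(G_e^--\omega_eG_e^+)$. It has mean zero given $G^+$, so it is uncorrelated with $\Psi$. Its variance is at most $Cn$, and

$$\mathrm{Cov}(Z,T')=\sum_e(1-\omega_e)\,\mathbf P\big(e\in G^-,\ e\in\mathrm{cl}(G^--e)\big)\ge c\,\mathbf EZ\ge c'n.$$

Consequently, the standard deviation of $(u'\Psi+tZ)/\sqrt n$ is at least $c|t|$. By the triangle inequality, it is also at least $c\|u\|-C|t|$. So the covariance matrix of $(\Psi,Z)/\sqrt n$ has eigenvalues bounded away from zero and infinity. The same then holds for $\Sigma_n(\theta)$.

*Step 5: normality.* For the diminishing functional $r(G^-)$,

$$W=\sum_e\nu_e\,\mathbf 1\{e\notin\mathrm{cl}(G^-)\},\qquad \nu_e=-\log(1-p_e^-)\le e^\Lambda p_e^-.$$

Use Lemma A.2 with $\varepsilon=c\epsilon_n$ and the coupling given by (A.4). We obtain

$$\mathrm{Var}(W)\le Cn^{5/3}+Cn^2\Delta_n=o(n^2).$$

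Since $Z=|G^-|-r(G^-)$, it follows that $Q(Z)=o(n)$. By Step 2, the same is true of each coordinate of $\Psi$. Lemma A.1, Step 4 and the Cramér–Wold device give the normal limit.

*Step 6: the bounds on $\Delta_n$.* For connectivity, apply Lemma A.4 to the process that generates $G^-[-\epsilon_n]$. Its intensities are at least $e^{-\epsilon_n}p_e^-$. The network $G^-[\epsilon_n]$ is obtained from it by adding a process of total mass at most $C\epsilon_nn$. Hence $\Delta_n\le C\epsilon_n^{1/3}=Cn^{-1/9}$.

For a general matroid, $\mathbf P(e\in\mathrm{cl}(G^-))$ is a nondecreasing function of the intercept with values in $[0,1]$. Its increment over a window of width $2\epsilon_n$ therefore integrates to at most $2\epsilon_n$. Bound the weights $p_e^-$ by their values at the largest intercept under consideration. These values sum to at most $\Lambda n$, so the integral of $\Delta_n$ is at most $2\Lambda n^{-1/3}$. ∎

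## References

Aizenman, M., H. Kesten, and C. Newman, "Uniqueness of the Infinite Cluster and Continuity of Connectivity Functions for Short and Long Range Percolation," *Communications in Mathematical Physics*, 1987, 111.

Ausubel, L. and P. Milgrom, "Ascending Auctions with Package Bidding," *Frontiers of Theoretical Economics*, 2002, 1.

Berry, S., "Estimation of a Model of Entry in the Airline Industry," *Econometrica*, 1992, 60.

Bresnahan, T. and P. Reiss, "Entry in Monopoly Markets," *Review of Economic Studies*, 1990, 57.

Chatterjee, S., "Central Limit Theorem for the Free Energy of the Random Field Ising Model," *Journal of Statistical Physics*, 2019, 175.

Chatterjee, S. and S. Sen, "Minimal Spanning Trees and Stein's Method," *Annals of Applied Probability*, 2017, 27.

de Araújo, L., D. Machado, and C. Coletti, "Topology of Percolation Clusters: Central Limit Theorems beyond the Lattice," arXiv:2604.07579, 2026.

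de Paula, Á., S. Richards-Shubik, and E. Tamer, "Identifying Preferences in Networks with Bounded Degree," *Econometrica*, 2018, 86.

Gao, W. and M. Li, "Single-Network Finite-Sample Inference in Strategic Network Formation Models," arXiv:2607.27505, 2026.

Hatfield, J. and P. Milgrom, "Matching with Contracts," *American Economic Review*, 2005, 95.

Hutchcroft, T., "Locality of the Critical Probability for Transitive Graphs of Exponential Growth," *Annals of Probability*, 2020, 48.

Kelso, A. and V. Crawford, "Job Matching, Coalition Formation, and Gross Substitutes," *Econometrica*, 1982, 50.

Kesten, H. and S. Lee, "The Central Limit Theorem for Weighted Minimal Spanning Trees on Random Points," *Annals of Applied Probability*, 1996, 6.

Last, G., G. Peccati, and M. Schulte, "Normal Approximation on Poisson Spaces: Mehler's Formula, Second Order Poincaré Inequalities and Stabilization," *Probability Theory and Related Fields*, 2016, 165.

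Last, G. and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

Leung, M., "A Random-Field Approach to Inference in Large Models of Network Formation," working paper, 2015.

Leung, M., "A Weak Law for Moments of Pairwise Stable Networks," *Journal of Econometrics*, 2019, 210.

Leung, M. and H. R. Moon, "Normal Approximation in Large Network Models," arXiv:1904.11060, version of March 2026.

Menzel, K., "Strategic Network Formation with Many Agents," 2026.

Murota, K., "Discrete Convex Analysis: A Tool for Economics and Game Theory," *Journal of Mechanism and Institution Design*, 2016, 1; revised as arXiv:2212.03598.

Murota, K. and A. Shioura, "M-Convex Function on Generalized Polymatroid," *Mathematics of Operations Research*, 1999, 24.

Murota, K. and A. Shioura, "On Equivalence of M♮-Concavity of a Set Function and Submodularity of Its Conjugate," arXiv:1707.09091, 2017.

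Oxley, J., *Matroid Theory*, 2nd ed., Oxford University Press, 2011.

Peccati, G., J. Solé, M. Taqqu, and F. Utzet, "Stein's Method and Normal Approximation of Poisson Functionals," *Annals of Probability*, 2010, 38.

Penrose, M., "A Central Limit Theorem with Applications to Percolation, Epidemics and Boolean Models," *Annals of Probability*, 2001, 29.

Reijnierse, H., A. van Gellekom, and J. Potters, "Verifying Gross Substitutability," *Economic Theory*, 2002, 20.

Sheng, S., "A Structural Econometric Analysis of Network Formation Games through Subnetworks," *Econometrica*, 2020, 88.

Simões-Pereira, J., "On Subgraphs as Matroid Cells," *Mathematische Zeitschrift*, 1972, 127.
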